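\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GL}{\mathrm{GL}}
\title{Cells versus Time Points: The Maximum Likelihood Threshold of the QWENDY Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QWENDY method infers a gene regulatory network from covariance matrices that satisfy $K_{j+1}=B^\T K_jB$. With fewer cells than genes, every sample covariance matrix is singular. Since all time points share the matrix $B$, we ask whether more time points can make up for the missing cells. For $n\ge17$ genes and $m$ cells at each of $N\ge2$ time points, we prove that the Gaussian maximum likelihood estimate exists with probability one if and only if $m\ge n$ or $mN\ge n^2+n-1$. Thus up to $n+2$ time points save no cells at all, and longer experiments need about $n^3$ measured values, although the model has only about $3n^2/2$ parameters. For $n\le16$, we determine the threshold for $m$ to within two cells.
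\end{abstract}

\section{Introduction}
A gene regulatory network (GRN) records how strongly each of $n$ genes promotes or represses each other gene. It can be written as an $n\times n$ matrix $A$. Single-cell sequencing destroys the cells that it reads, so a time course experiment gives an independent sample at each time point, and $A$ has to be inferred from the way the distribution changes.

Wang and Tian \cite{qwendy} use a linear model, in which covariance matrices at times $0,t,2t,\ldots$ satisfy $K_{j+1}=B^\T K_jB$ with $B=I+tA$. Their QWENDY method computes $B$ from four invertible covariance matrices. They point out that experiments often have fewer cells than genes, and they estimate each $K_j$ separately by the graphical lasso.

Separate estimation does not use the link between time points. However long the experiment is, the model has only $n^2+n(n+1)/2$ parameters, and each cell contributes $n$ values. One may therefore hope that about $3n/2$ cells in total are enough to fit all time points together, without any penalty. This leads to our question: how many cells are needed for a best-fitting network to exist?

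We measure the fit by the Gaussian likelihood. For $n\ge17$ genes and $N\ge2$ time points, we prove that the number of cells needed at each time point is exactly
\begin{equation}
m_0(n,N)=\min\left\{n,\ \left\lceil\frac{n^2+n-1}{N}\right\rceil\right\}.
\label{m0}
\end{equation}
For long experiments, the parameter count is thus wrong by a factor of order $n$. The reason is that a network can carry one direction of zero variance along a path that is orthogonal to every observed cell. This makes the likelihood infinite, and it costs only one equation per cell. The main work is to show that, once such paths are ruled out, no other degeneration of $K_0$ and $B$ prevents a maximum.

Section~\ref{sec2} describes earlier work. Section~\ref{sec3} proves the threshold. Section~\ref{sec4} evaluates it at the sizes of some data sets. Sections~\ref{sec5} and \ref{sec6} give the limits of the result and some open problems.

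\section{Literature review}
\label{sec2}
Earlier work related to our question concerns either identification from snapshots or the existence of maximum likelihood estimates (MLEs).

Aalto and Gon\c{c}alves \cite{aalto} studied the identification of linear systems from population snapshots. WENDY \cite{wendy} fits the covariance equation at two time points, and QWENDY \cite{qwendy} uses four to remove the ambiguity. Guan et al. \cite{guan} proved generic identifiability of linear stochastic differential equations from their marginal distributions. Identifiability concerns exact distributions, and it does not say whether a finite sample has an MLE.

The least sample size for which the MLE exists almost surely is called the maximum likelihood threshold. It has been studied for Gaussian graphical models \cite{uhler,gross}, including colored ones \cite{homs}. Bernstein et al. \cite{bernstein} determined it for generic linear concentration models. These models are linear in the inverse covariance matrix, so the likelihood problem is convex.

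Other models are group orbits. Drton et al. \cite{drton} studied thresholds for Kronecker covariance matrices. Am\'endola et al. \cite{amendola} related such problems to stability in invariant theory, and Derksen and Makam \cite{derksen} obtained the exact Kronecker thresholds from quiver representations.

The QWENDY constraints are not linear in the inverse covariance matrices, and the tuples $(P,CP,C^2P,\ldots)$ that parametrize them below do not form a group. Thus those results do not apply, and we know of no earlier threshold for this model. We do borrow two general ideas. Bounding a threshold by a dimension count appears in \cite{uhler,gross}. Studying a degeneration through the normal form of a matrix of power series comes from the proof of the Hilbert--Mumford criterion \cite{mumford}.

\section{Methods}
\label{sec3}
\subsection{Setup}
Let $n\ge2$, $N\ge2$, and $\tau=N-1$. At time point $j=0,\ldots,\tau$ we observe an $m\times n$ matrix $X_j$, whose rows are the expression levels of $m\ge1$ cells minus their known expectations. (Unknown expectations are treated in Section~\ref{sec4}.) In the model, all rows are independent, and those of $X_j$ are Gaussian with covariance matrix
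\[K_j=(B^j)^\T K_0B^j.\]
Here $K_0$ is positive definite, $B$ is real and invertible, and both are unknown. Our probability statements only use that the data have an everywhere positive joint density.

Write $K_0^{-1}=PP^\T$, $C=B^{-1}$, and $G_j=C^jP$. Then $K_j^{-1}=G_jG_j^\T$. Up to a constant, the log-likelihood is
\begin{equation}
\ell(P,C)=m\sum_{j=0}^\tau\log|\det G_j|-\frac12\sum_{j=0}^\tau\|X_jG_j\|_\F^2.
\label{ell}
\end{equation}
An MLE is a maximizer of $\ell$ over invertible real $P$ and $C$. We have two tasks: \textbf{(1)} to make $\ell$ unbounded when there are too few cells; \textbf{(2)} to show that $\ell$ attains its supremum otherwise.

\subsection{Details for too few cells}
\label{few}
Suppose that an invertible $C$ and a nonzero column vector $\phi$ satisfy
\begin{equation}
X_jC^j\phi=0,\qquad j=0,\ldots,\tau.
\label{kill}
\end{equation}
Take $s\phi$ as the first column of $P$, fix the other columns, and let $s\to\infty$. The second sum in Eq.~\ref{ell} stays constant, so $\ell\to\infty$.

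We look for solutions $C=W\operatorname{diag}(\lambda)W^{-1}$ and $\phi=W(1,\ldots,1)^\T$, where $W$ is invertible and $\lambda_1,\ldots,\lambda_n$ are distinct and positive. Then
\[\psi_j:=C^j\phi=W(\lambda_1^j,\ldots,\lambda_n^j)^\T.\]
Any $n$ of these vectors are independent, because a nonzero polynomial with at most $n$ terms has fewer than $n$ positive roots. For a set $S$ of time points, let $\Phi_S$ send $(W,\lambda)$ to the tuple of projective points $([\psi_j])_{j\in S}$.

\begin{lemma}
If $|S|\le n+1$, the differential of $\Phi_S$ with respect to $W$ is surjective. If $|S|=n+2$, the full differential is surjective for $\lambda$ outside a proper algebraic set.
\label{rank}
\end{lemma}
\begin{proof}
The first claim holds because $\GL_n(\mathbb R)$ acts transitively on tuples of at most $n+1$ projective points in general position.

Now let $S=\{j_0<\cdots<j_{n+1}\}$. For $k<l$, let $[k,l]$ be the determinant of the vectors $\psi_j$, $j\in S$, with $\psi_{j_k}$ and $\psi_{j_l}$ omitted. The ratios
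\[\rho_k=\frac{[k-1,k]\,[k+1,k+2]}{[k-1,k+2]\,[k,k+1]},\qquad k=1,\ldots,n-1,\]
are functions of the projective points, and they do not depend on $W$. Order monomials lexicographically with $\lambda_n$ first and $\lambda_1$ last. In the leading monomial of $[k,l]$, the exponent of $\lambda_a$ is $j_{a-1}$ for $a\le k$, $j_a$ for $k<a<l$, and $j_{a+1}$ for $a\ge l$. Hence the leading monomial of $\rho_k$ is
\[(\lambda_k/\lambda_{k+1})^{j_{k+1}-j_k}.\]
These monomials are multiplicatively independent. Thus the $\rho_k$ are algebraically independent, and their differentials are independent for generic $\lambda$. Varying $W$ gives $n^2-1$ directions that fix every $\rho_k$. The rank of $\Phi_S$ is therefore at least $n^2-1+n-1=(n-1)(n+2)$.
\end{proof}

We use Rado's theorem \cite{rado}: one can choose linearly independent vectors, one from each subspace in a finite list, if and only if every $k$ subspaces of the list span dimension at least $k$, for all $k$.

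\begin{lemma}
Let $m<n$.

\noindent (1) If $mN\le n^2+n-2$, then Eq.~\ref{kill} has a solution for a nonempty open set of data.

\noindent (2) If $mN\le n^2-1$, fix any $n$ distinct positive numbers. With probability one, Eq.~\ref{kill} has a solution in which $B=C^{-1}$ has these eigenvalues.
\label{lower}
\end{lemma}
\begin{proof}
(1) Fix $(W,\lambda)$ where Lemma~\ref{rank} applies to all $S$. At this point, consider the spaces of differentials
\[\mathcal T_j=\{\mathrm d(\mathbf x\psi_j):\mathbf x\text{ is a constant row vector with }\mathbf x\psi_j=0\}.\]
The dimension of $\sum_{j\in S}\mathcal T_j$ is the rank of $\Phi_S$, which is at least
\[(n-1)\min\{|S|,n+2\}\ge m|S|.\]
Apply Rado's theorem with each $\mathcal T_j$ listed $m$ times. We obtain data that satisfy Eq.~\ref{kill}, for which its $mN$ scalar equations have independent differentials in $(W,\lambda)$. The implicit function theorem gives a solution for all nearby data.

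(2) Fix $\lambda$ as the reciprocals of the given numbers, and repeat the argument with only $W$ varying and $n+1$ in place of $n+2$. Eq.~\ref{kill} is now a linear system in $W$. For one data set, it has full row rank and an invertible solution. Cramer's rule extends that solution to a rational function $W(X)$ of the data. Since $\det W(X)$ is a nonzero rational function, it is defined and nonzero almost surely.
\end{proof}

\subsection{Details for enough cells}
\label{enough}
In this section, let $m<n$, and assume one of the following conditions:
\[\textbf{(A)}\ \ n\ge17\text{ and }mN\ge n^2+n-1;\qquad\textbf{(B)}\ \ m\tau\ge n^2+2n-2.\]
Each of them implies
\begin{equation}
mN\ge n^2+n-1,\qquad m\tau\ge n^2.
\label{size}
\end{equation}
Assume also that the entries of the data are algebraically independent over $\mathbb Q$, which holds with probability one. We show in six steps that an MLE exists.

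\medskip
\noindent\textbf{Step} (1): We turn the absence of an MLE into a curve that escapes to infinity. Put $q=\sum_j\|X_jG_j\|_\F^2$ and $\Delta=\prod_j|\det G_j|$. Maximizing $\ell$ over scalar multiples of $P$ gives $m\log(\Delta/q^{nN/2})$ plus a constant. Thus it suffices to maximize $\Delta$ subject to $q\le1$. Choose $\kappa>0$ such that the closed semialgebraic set
\[\mathcal S=\{(P,C)\in\mathbb R^{2n^2}:q\le1,\ \Delta\ge\kappa\}\]
is nonempty. If $\mathcal S$ is bounded, an MLE exists. Suppose that it is unbounded.

By the curve selection lemma \cite[Proposition 8.1.13]{bcr}, applied after the inversion $x\mapsto x/\|x\|^2$, an unbounded semialgebraic set contains a curve that tends to infinity as $s\to\infty$ and whose coordinates are Laurent series in $1/s$. We regard such a curve $(P,C)$ as a pair of invertible matrices over the algebraically closed field $\KK$ of complex Puiseux series in $1/s$.

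For $f\in\KK$, let $\deg f$ be its largest exponent of $s$, with $\deg0=-\infty$. The degree of a matrix is the largest degree of its entries. An object is \emph{bounded} if its degree is at most $0$. Its \emph{limit}, denoted by a bar, is then its constant term. Let $\OO$ be the ring of bounded series. Our curve has three properties:
\begin{equation}
\begin{gathered}
X_jG_j\text{ is bounded for all }j,\qquad\sum_j\deg\det G_j\ge0,\\
(P,C)\text{ is unbounded}.
\end{gathered}
\label{curve}
\end{equation}
We will show that they are incompatible.

\medskip
\noindent\textbf{Step} (2): We split $\deg\det G_j$ into one term for each eigenvalue of $C$. Order the eigenvalues $\lambda_a\in\KK$ so that the numbers $\sigma_a=|\deg\lambda_a|$ satisfy
\[\sigma_1\ge\cdots\ge\sigma_n.\]
Choose a flag $E_1\subset\cdots\subset E_n=\KK^n$ that triangularizes $C$ in this order.

Every complete flag is spanned by the initial columns of a matrix in $\GL_n(\OO)$. To see this, take a basis adapted to the flag, divide the first vector by an entry of largest degree, clear that coordinate from the later vectors, and repeat. Let $U$ and $V$ be such matrices for the flags $(E_a)$ and $(P^{-1}E_a)$. Then
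\[H_j=U^{-1}G_jV=(U^{-1}CU)^j\,(U^{-1}PV)\]
is a product of upper-triangular matrices. The degree of its $a$th diagonal entry is an affine function
\[\delta_a(j)=\delta_a(0)+j\deg\lambda_a,\]
which we also evaluate at real $j$. Averaging the inequality in Eq.~\ref{curve} over time gives
\begin{equation}
\sum_{a=1}^n\delta_a(\tau/2)\ge0.
\label{mid}
\end{equation}
Let $H_j^{(a)}$ be the leading $a\times a$ block of $H_j$. Let $U^{(a)}$ and $V^{(a)}$ be the first $a$ columns of $U$ and $V$, so that $G_jV^{(a)}=U^{(a)}H_j^{(a)}$.

\medskip
\noindent\textbf{Step} (3): We show that a small block can be unbounded at only a few time points. We start with a dimension count.

\begin{lemma}
Let $Y_0,\ldots,Y_\tau$ be subspaces of $\mathbb C^n$ with $X_jY_j=0$. If they are defined over a field of transcendence degree at most $d$ over $\mathbb Q$, then $m\sum_j\dim Y_j\le d$.
\label{generic}
\end{lemma}
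\begin{proof}
The $mNn$ data entries satisfy $m\sum_j\dim Y_j$ independent linear equations over that field. Since they are algebraically independent over $\mathbb Q$, we have $mNn\le d+mNn-m\sum_j\dim Y_j$.
\end{proof}

For a matrix $M$ over $\KK$, let $c(M)$ be the least rank of $M-M'$ over bounded matrices $M'$. Passing to a submatrix cannot increase $c$. Define
\[\nu_a=\#\{j:H_j^{(a)}\text{ is unbounded}\},\qquad\mu_a=\#\{j:c(H_j^{(a)})\ge2\}.\]

\begin{lemma}
We have $m\nu_a\le a(n+1)-2$ for all $a$, and $m(\nu_a+\mu_a)\le a(n+2)-4$ for $a\ge2$.
\label{count}
\end{lemma}
\begin{proof}
Take Smith normal forms
\[H_j^{(a)}=R_j\operatorname{diag}(s^{\alpha_{j1}},\ldots,s^{\alpha_{ja}})R_j',\]
where $R_j,R_j'\in\GL_a(\OO)$ and $\alpha_{j1}\ge\cdots\ge\alpha_{ja}$. The block is unbounded if and only if $\alpha_{j1}>0$, and $c(H_j^{(a)})\ge2$ implies $\alpha_{j2}>0$.

Choose $w_1,w_2\in\mathbb C^a$ so that, for every $j$, the first entry of $\bar R_j'w_1$ and the top $2\times2$ minor of $\bar R_j'(w_1,w_2)$ are nonzero. (For $a=1$, omit $w_2$.) Put $\phi_i=PV^{(a)}w_i\in E_a$. The vectors $X_jC^j\phi_i$ are bounded.

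The vector $C^j\phi_1=U^{(a)}H_j^{(a)}w_1$ has degree $\alpha_{j1}$. If this is positive, then $s^{-\alpha_{j1}}C^j\phi_1$ has a nonzero limit that is annihilated by $X_j$. If $\alpha_{j2}>0$, multiply $(w_1,w_2)$ on the right by the element of $\GL_2(\OO)$ that turns the top block of $R_j'(w_1,w_2)$ into the identity. Apply $U^{(a)}H_j^{(a)}$ and divide the two columns by $s^{\alpha_{j1}}$ and $s^{\alpha_{j2}}$. The result is a bounded basis of $C^j\langle\phi_1,\phi_2\rangle$ whose limits are independent and annihilated by $X_j$.

It remains to count parameters. The lines $C^j\langle\phi_1\rangle$ are determined by the subspace $E_a$, the restriction $C|_{E_a}$ up to a scalar, and a line in $E_a$. In affine coordinates for these objects, all the lines are defined over a field $F\subset\KK$ generated over $\mathbb Q$ by
\[a(n-a)+(a^2-1)+(a-1)=a(n+1)-2\]
elements. Another $a-2$ generators define the planes $C^j\langle\phi_1,\phi_2\rangle$ as well.

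The limits of the bounded elements of $F$ form a field $\bar F$. Its transcendence degree is at most that of $F$, since polynomial relations over $\mathbb Q$ pass to limits. If a subspace is defined over $F$, then the limits of its bounded vectors form a subspace of the same dimension defined over $\bar F$. Indeed, one can normalize a basis so that a maximal square submatrix whose determinant has largest degree becomes the identity. Lemma~\ref{generic}, applied first to the lines and then to the lines and planes, gives the two inequalities.
\end{proof}

By Eq.~\ref{size}, Lemma~\ref{count} gives $\nu_n<N$. Thus there is a time point $z$ at which $H_z$ is bounded. In particular, $\nu_a\le\tau$ for all $a$.

\medskip
\noindent\textbf{Step} (4): We bound the terms of Eq.~\ref{mid}. First,
\begin{equation}
\delta_a(\tau/2)\le\sigma_a(\nu_a-\tau/2).
\label{single}
\end{equation}
If $\deg\lambda_a\le0$, choose $j\le\nu_a$ with $H_j^{(a)}$ bounded. Then $\delta_a(j)\le0$ and $\delta_a(\tau/2)=\delta_a(j)+\sigma_a(j-\tau/2)$, which gives Eq.~\ref{single}. If $\deg\lambda_a>0$, reverse the order of time.

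Eq.~\ref{single} is enough under condition (B). To reach the exact threshold, we also treat two diagonal entries together.

\begin{lemma}
Let $a\ge2$ and $\nu_a\le3\tau/4$. With $y=(4\nu_a+2\mu_a+2)/3$, we have
\[\delta_{a-1}(\tau/2)+\delta_a(\tau/2)\le\sigma_{a-1}y-(\sigma_{a-1}+\sigma_a)\tau/2.\]
\label{pair}
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_{a-1}\ge\sigma_a$. Call $j$ \emph{quiet} if $H_j^{(a)}$ is bounded. Let $u$ and $u'$ be the first and last quiet times, so that $u+(\tau-u')\le\nu_a$.

If one of $\delta_{a-1},\delta_a$ is strictly decreasing and the other is strictly increasing, use that the first is nonpositive at $u$ and the second at $u'$. This gives the claim with $\nu_a\le y$ in place of $y$.

Otherwise, after reversing time if necessary, both are nonincreasing. Their sum is $d(j)=d(0)-(\sigma+\sigma_a)j$, and we must show $d(0)\le\sigma y$. From $d(u)\le0$,
\begin{equation}
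d(0)\le2\sigma u.
\label{first}
\end{equation}
If no two consecutive times are quiet, then $\nu_a\ge u+(\tau-u)/2$. Hence $u\le2\nu_a-\tau\le2\nu_a/3$, and Eq.~\ref{first} suffices.

Now let $e,e+1$ be the first two consecutive quiet times. Then $\nu_a\ge u+(e-u)/2$, that is, $u+e\le2\nu_a$. Let $M_j$ be the block of $H_j$ in rows and columns $a-1,a$. By the Cayley--Hamilton theorem,
\[M_{j-1}=(\lambda_{a-1}^{-1}+\lambda_a^{-1})M_j-(\lambda_{a-1}\lambda_a)^{-1}M_{j+1}.\]
The two coefficients have degrees at most $\sigma$ and $2\sigma$. Since $M_e$ and $M_{e+1}$ are bounded, backward induction gives $\deg M_j\le\sigma(e+1-j)$ for $j\le e+1$.

Let $i$ be the first time with $c(H_i^{(a)})\le1$. Then $i\le\mu_a$ and $i\le e$. Write $M_i$ as a matrix of rank at most one plus a bounded matrix. Expanding the determinant gives
\[d(i)=\deg\det M_i\le\max\{\deg M_i,0\}\le\sigma(e+1-i).\]
Thus $d(0)\le\sigma(e+1+i)$. Adding twice this inequality to Eq.~\ref{first}, we obtain
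\[3d(0)\le2\sigma(u+e+1+i)\le\sigma(4\nu_a+2+2\mu_a).\qedhere\]
\end{proof}

\noindent\textbf{Step} (5): We show that every $\sigma_a$ is zero. For this we find numbers $y_1,\ldots,y_n$ such that
\begin{gather}
\sum_a\delta_a(\tau/2)\le\sum_a\sigma_a(y_a-\tau/2),\label{weighted}\\
\sum_{a\le k}y_a<k\tau/2\quad\text{for }k=1,\ldots,n.\label{partial}
\end{gather}
Define
\[\beta(k)=\sum_{a\le k}\bigl(a(n+1)-2\bigr)=\frac k2\bigl((k+1)(n+1)-4\bigr).\]

Under (B), take $y_a=\nu_a$. Eq.~\ref{single} gives Eq.~\ref{weighted}, and Lemma~\ref{count} gives $m\sum_{a\le k}y_a\le\beta(k)\le k(n^2+2n-3)/2<km\tau/2$.

Under (A), put $p=\lfloor(n+1)/3\rfloor\ge6$. For $i\le p$,
\[m\nu_{2i}\le\tfrac23(n+1)^2-2\le\tfrac34n^2\le\tfrac34m\tau,\]
so Lemma~\ref{pair} applies with $a=2i$. Set
\[y_{2i-1}=(4\nu_{2i}+2\mu_{2i}+2)/3,\quad y_{2i}=0\quad(i\le p),\qquad y_a=\nu_a\quad(a>2p).\]
Then Eq.~\ref{weighted} holds. By Eq.~\ref{size}, Eq.~\ref{partial} will follow from $m\sum_{a\le k}y_a<kn^2/2$.

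Lemma~\ref{count} and $m\le n-1$ give $3my_{2i-1}\le(8n+12)i+2n-14$. For $k\in\{2i-1,2i\}$ with $i\le p$, we therefore have
\[m\sum_{a\le k}y_a\le Q_i:=\frac i3\bigl((4n+6)i+6n-8\bigr).\]
Here $Q_1=(10n-2)/3<n^2/2$. For $2\le i\le p$,
\[Q_i\le\frac i9(4n^2+28n-18)<\frac34in^2\le\frac{kn^2}2.\]
For $k\ge2p$, it suffices that $Q_p+\beta(k)-\beta(2p)-kn^2/2$ is negative. This expression is convex in $k$, and we have just checked $k=2p$. At $k=n$ it equals
\[n^2-\frac{3n}2-\frac{p(2p-3)n-p}3.\]
Since $p\ge6$ and $n\le3p+1$, we have $p(2p-3)\ge9p-1\ge3n-4$. The expression is thus at most $(2p-n)/6<0$. This proves Eq.~\ref{partial}.

In both cases, put $\sigma_{n+1}=0$. Eqs.~\ref{mid} and \ref{weighted} and summation by parts give
\[0\le\sum_{k=1}^n(\sigma_k-\sigma_{k+1})\sum_{a\le k}(y_a-\tau/2).\]
Every inner sum is negative, and every $\sigma_k-\sigma_{k+1}$ is nonnegative. Hence all $\sigma_a$ vanish.

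Each $\delta_a$ is now constant, and it is nonpositive because $H_z$ is bounded. By Eq.~\ref{mid}, each $\delta_a$ is zero. Therefore $G_z\in\GL_n(\OO)$, and
\begin{equation}
X_jC^{j-z}=X_jG_jG_z^{-1}\text{ is bounded for all }j.
\label{shift}
\end{equation}

\noindent\textbf{Step} (6): We show that $C$ itself is bounded. Suppose not. The triangular matrix $U^{-1}CU$ has diagonal entries of degree $0$. Let its first unbounded column be the $k$th, so that $k\ge2$. Its leading $k\times k$ block has the form
\[\lambda_k\begin{pmatrix}M&s^\eta b\\0&1\end{pmatrix},\qquad M\in\GL_{k-1}(\OO),\quad\eta>0,\quad\deg b=0.\]
Let $f(w)=Mw+b$, an affine bijection of $\OO^{k-1}$. For every integer $i$, the $k$th column of $C^iU$ is
\[\lambda_k^i\bigl(s^\eta U^{(k-1)}f^i(0)+U_k\bigr),\]
where $U_k$ is the $k$th column of $U$. Let $\xi_i\in\mathbb C^n$ be the limit of $U^{(k-1)}f^i(0)$. Eq.~\ref{shift} implies
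\[X_j\xi_{j-z}=0,\qquad j=0,\ldots,\tau.\]
The sequence $(\xi_i)$ is the orbit of $\xi_0=0$ under an affine bijection $g$ of a $(k-1)$-dimensional subspace of $\mathbb C^n$, and $\xi_1\ne0$. Rescale the sequence so that one entry of $\xi_1$ is $1$.

Let $r\le n-1$ be maximal such that $\xi_1,\ldots,\xi_r$ are independent. Then $\xi_0,\ldots,\xi_r$ is an affine basis of their span, and
\[\xi_{r+1}=\sum_{i=0}^r\gamma_i\xi_i,\qquad\sum_{i=0}^r\gamma_i=1.\]
Thus $g$ preserves this span. In barycentric coordinates, it acts by the companion matrix of $x^{r+1}-\sum_i\gamma_ix^i$. All $\xi_i$ are therefore defined over the field generated by $\gamma_1,\ldots,\gamma_r$ and the entries of $\xi_1,\ldots,\xi_r$.

If the orbit is not periodic, then $\xi_{j-z}\ne0$ for every $j\ne z$. Lemma~\ref{generic} gives $m\tau\le r(n+1)<n^2$, contrary to Eq.~\ref{size}.

If the orbit has least period $l$, then $l\ge r+1$, and $g^l$ fixes the affine basis. The companion matrix has finite order, so the $\gamma_i$ are algebraic numbers. The field above then has transcendence degree at most $rn-1$. At most $1+\tau/l$ time points have $\xi_{j-z}=0$. Lemma~\ref{generic} and Eq.~\ref{size} give
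\[rn-1\ge m\tau\left(1-\frac1l\right)\ge\frac{n^2r}{r+1}\ge rn,\]
which is also impossible.

Thus $C$ is bounded. Its determinant has degree $0$, so $P=C^{-z}G_z$ is bounded too. This contradicts Eq.~\ref{curve}. Hence $\mathcal S$ is bounded, and an MLE exists.

\subsection{Correctness of the threshold}
\begin{theorem}
Let $n\ge2$ and $N\ge2$, and let $m_0$ be given by Eq.~\ref{m0}.

\noindent (1) If $m<m_0$, the likelihood is unbounded with positive probability. This probability is one if also $mN<n^2$.

\noindent (2) If $n\ge17$ and $m\ge m_0$, an MLE exists with probability one.

\noindent (3) For every $n$, an MLE exists with probability one if $m\ge\min\{n,m_0+2\}$.
\label{main}
\end{theorem}
\begin{proof}
The inequality $m<m_0$ means $m<n$ and $mN\le n^2+n-2$. Thus (1) follows from Lemma~\ref{lower}.

If $m\ge n$, every $X_j$ almost surely has rank $n$. On the set $\mathcal S$ of Step (1), every $G_j$ is then bounded in norm, and $\Delta\ge\kappa$ keeps every $|\det G_j|$ away from zero. Hence $P=G_0$ and $C=G_1G_0^{-1}$ are bounded on $\mathcal S$, and an MLE exists.

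Now let $m<n$. In (2), condition (A) holds. In (3), we have $m_0N\ge n^2+n-1$ and $N>n$, so
\[m\tau=mN-m\ge(n^2+n-1)+2N-(n-1)\ge n^2+2n-2.\]
This is condition (B). In both cases, Section~\ref{enough} gives an MLE.
\end{proof}

\section{The threshold at the sizes of experimental data}
\label{sec4}
The experimental data in \cite{qwendy} include sets with $18$, $34$, and $100$ genes. Table~\ref{tab} lists the thresholds given by Theorem~\ref{main} for these sizes. Since $n^2+n-2=(n-1)(n+2)$, the threshold first drops below $n$ at $N=n+3$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$n$&$n^2+n-1$&$N=4$&$N=20$&$N=50$&$N=200$&$N=1000$\\
\midrule
18&341&18&18&7&2&1\\
34&1189&34&34&24&6&2\\
100&10099&100&100&100&51&11\\
\bottomrule
\end{tabular}
\caption{Least number of cells per time point for which an MLE exists almost surely}
\label{tab}
\end{table}

If each time point has its own free unknown mean, every threshold increases by one. Maximizing over the means replaces $X_j$ in Eq.~\ref{ell} by $m-1$ orthonormal contrasts of its rows, and our proofs do not depend on the positive coefficient of the first sum in Eq.~\ref{ell}.

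\section{Conclusion}
\label{sec5}
For at least $17$ genes, the maximum likelihood threshold of the QWENDY model is $\min\{n,\lceil(n^2+n-1)/N\rceil\}$. Time points can replace cells, even down to one cell per time point, but only when the experiment has at least $n^2+n-1$ cells in total.

With four time points, $n\ge3$ genes, and fewer than $n$ cells per time point, the likelihood is almost surely unbounded. By Lemma~\ref{lower}, this remains true when the eigenvalues of $B$ are fixed at any distinct positive values. Thus knowing the relaxation rates of the system does not by itself remove the need for regularization.

Theorem~\ref{main} is about existence. It does not give uniqueness up to the sign of $B$, an error bound, or an algorithm. For $n\le16$ and $N\ge n+3$, it only places the threshold between $m_0$ and $m_0+2$.

\section{Discussion: open problems}
\label{sec6}
The condition $n\ge17$ is used only in the numerical inequalities of Step (5). A sharper version of Lemma~\ref{pair}, or one for larger blocks, might settle the smaller cases.

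When $m<n$ and $n^2\le mN\le n^2+n-2$, we have shown that the likelihood is unbounded with positive probability. We do not know for which of these sizes the probability is one.

Real GRNs are sparse. A known zero pattern in $B$ leaves fewer parameters for solving Eq.~\ref{kill}, so it may lower the threshold. It would be useful to know how the threshold depends on the regulatory graph.

\end{document}
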